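# Emulating Tapered Batteries with Identical Deferrable Loads

Claude

*Autonomous unpublished manuscript*

## The Exact Trade-off and the Optimal Taper

*Abstract*—A tapered battery is a store whose charge and discharge limits vary continuously with its energy level. For a uniform fluid stream of identical deferrable loads, we determine exactly which volumes, mean charge rates and mean discharge rates an emulated tapered battery can have. After normalization, the three numbers must lie in $(0,1]$ and the arcsines of their square roots must sum to at most $\pi$. This region coincides with an outer bound that Madjidian, Roozbehani and Dahleh derived for constant limits and showed to be loose in that setting. A memoryless policy attains the region, and advance knowledge of the signal does not enlarge it. When the sum equals $\pi$, exactly one taper is feasible: a clipped square root. For mixtures of such streams we find the exact trade-off for memoryless policies, and show that no scheduler improves on its volume by more than a factor $4/3$.

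## I. INTRODUCTION

An aggregator of electric vehicles can sell storage without owning a battery, by advancing or postponing consumption on request. The buyer needs a simple contract that says which requests will be honored. The contract should therefore give away as little of the flexibility of the loads as possible.

Madjidian, Roozbehani and Dahleh [1], [2] studied contracts with a fixed volume and constant charge and discharge limits, served by a uniform stream of identical loads. Let $c,\overline w,\underline w\in[0,1]$ be these three parameters, each divided by its individual maximum. By [1, Theorem 1], a causal policy can honor the contract only if

$$(\overline w+\underline w-c)^2\le 4\overline w\,\underline w\,(1-c)\quad\text{whenever } \overline w,\underline w\ge 1-c \text{ and } \overline w+\underline w\ge c. \tag{1}$$

By [1, Theorem 2], their *mixed-slack policies* honor it if $c+\overline w\,\underline w\le1$. The same theorem shows that (1) is loose: at $c=1$ one of the limits must vanish, although (1) only demands $\overline w+\underline w\le 1$. In Remark 3 of both papers, the authors suggest letting the limits depend on the stored energy, and they leave open how this dependence should be chosen.

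We answer this question, rating a device by its volume and by the times it needs to fill and to empty. Let $\overline w$ and $\underline w$ now denote normalized *mean* rates, that is, volume divided by these times. In the fluid model of [1], and for continuous limits, we prove the following.

- The attainable ratings in $(0,1]^3$ are exactly those with
$$\arcsin\sqrt c+\arcsin\sqrt{\overline w}+\arcsin\sqrt{\underline w}\le\pi, \tag{2}$$
and (2) is equivalent to (1). The converse holds even for a scheduler that knows the entire signal in advance (Theorem 1).
- When (2) holds with equality, the dependence on the stored energy is unique and explicit (Theorem 2).
- For finitely many classes of loads, the best volume under memoryless policies is the sum of the best volumes of the classes. It is at least $3/4$ of the best volume with foresight (Theorem 3).

The construction uses the mixed-slack allocation of [1]. The level-dependent range of rates that this allocation supports is already computed in [1, Appendix F], where only its worst case is used. Our main work is the converse, which must cover tapers whose ratio of charge to discharge limit changes with the level. The two-scenario argument of [1] does not suffice for these (Remark 1). We use signals that oscillate at three levels, and average the resulting inequalities so that the shape of the taper drops out.

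Battery models of flexible demand also appear in [4], which treats deferrable loads, and in [5], which treats thermostatic loads. Inner approximations for finite collections of deferrable loads are computed in [6]. Feasibility of one known signal is a network flow problem [7], and the set of such signals has an exact description by generalized polymatroids [8]. Our converse starts from the elementary cut inequality of that theory. Aggregate models with guaranteed recovery or realizability are given in [9], [10] for fleets of permanent storage devices. When devices come and go, causal scheduling is in general weaker than scheduling with foresight [11], [12], so the agreement in Theorem 1 is not automatic. We know of no earlier solution to the question in [1, Remark 3]. A journal version of [1] appeared as [3]. We have not consulted its full text, and all comparisons refer to [1].

*Notation*

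We write $z_+=\max(z,0)$ and $[z]_l^h=\max(l,\min(z,h))$. The Lebesgue measure of $S$ is $|S|$.

## II. DEFERRABLE LOADS

We use the infinite-arrival-rate model of [1]. There is one load for each arrival time $\tau\in\mathbb R$. It must receive energy $E$ during $[\tau,\tau+T]$ at power at most $\overline P<\infty$. Let
$$a=E/\overline P,\qquad b=T-a,$$
and assume $a,b>0$. We choose units with $\overline P=1$ and measure aggregate quantities per unit arrival rate.

A *schedule* is a measurable function $p_\tau(t)\in[0,1]$ that vanishes for $t\notin[\tau,\tau+T]$ and satisfies $\int p_\tau(t)\,dt=a$. It *tracks* a signal $w$ if
$$\int_{\mathbb R}p_\tau(t)\,d\tau=a+w(t)\quad\text{for almost all }t\ge0 .$$
Negative times are free for initialization. This only strengthens the converse, and our policies keep the aggregate consumption nominal there, as [1] requires.

Let $x_\sigma(t)$ be the energy received up to time $t$ by the load of age $\sigma\in\mathbb R$. Then
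$$\underline x_\sigma:=[\sigma-b]_0^a\ \le\ x_\sigma(t)\ \le\ [\sigma]_0^a=:\overline x_\sigma .$$
The two bounds enclose the parallelogram $\{(\sigma,x):0\le x\le a,\ 0\le\sigma-x\le b\}$, which has area $ab$. Departing loads carry energy away at rate $a$, so tracking is equivalent to

$$\int_t^{t'}w=\int_0^T\big(x_\sigma(t')-x_\sigma(t)\big)\,d\sigma\qquad(0\le t\le t'). \tag{3}$$

Every tracked signal therefore satisfies

$$-a\le w\le b\ \text{ a.e.},\qquad \Big|\int_t^{t'}w\Big|\le ab. \tag{4}$$

These are the individual maxima of [1, Proposition 1] in our units.

## III. TAPERED BATTERY EMULATION

*Definition 1 (Tapered battery):* A tapered battery consists of a volume $C>0$ and continuous functions $\overline W,\underline W$ on $[-C/2,C/2]$, positive in the interior, for which the charging and discharging times
$$t_c=\int_{-C/2}^{C/2}\frac{d\chi}{\overline W(\chi)},\qquad t_d=\int_{-C/2}^{C/2}\frac{d\chi}{\underline W(\chi)}$$
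are finite. Its *signals* are the derivatives $w=\dot\chi$ of the Lipschitz functions with
$$\chi(0)=0,\qquad|\chi(t)|\le C/2,\qquad-\underline W(\chi(t))\le\dot\chi(t)\le\overline W(\chi(t))\ \text{ a.e.}$$

We normalize the times by $\overline t=t_c/a$ and $\underline t=t_d/b$. The *ratings* of the battery are
$$c=\frac C{ab},\qquad \overline w=\frac{C/t_c}{b}=\frac c{\overline t},\qquad \underline w=\frac{C/t_d}{a}=\frac c{\underline t}.$$
For constant limits, these are the normalized parameters of [1].

*Definition 2 (Realizability):* A battery is *realizable offline* if each of its signals is tracked by some schedule. It is realized by a *memoryless policy* if there is one function $u$ such that each signal is tracked by a schedule with $x_\sigma(t)=u_\sigma(\chi(t))$ for $t\ge0$.

Memoryless policies are causal, and a battery realized by a causal policy is realizable offline. The notion of realizability in [1] thus lies between these two.

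## IV. THE EXACT TRADE-OFF

Define

$$\Gamma(\overline t,\underline t)=1-\max_{0\le\theta\le1}\,(1-\theta\overline t)_+\big(1-(1-\theta)\underline t\big)_+ . \tag{5}$$

Unless it vanishes identically, the product peaks over $\mathbb R$ at $\theta^*=\frac12(1+1/\overline t-1/\underline t)$. Hence

$$\Gamma(\overline t,\underline t)=\begin{cases}1,& 1/\overline t+1/\underline t\le1,\\[2pt] \min(\overline t,\underline t),&|1/\overline t-1/\underline t|\ge1,\\[2pt] 1-\dfrac{\overline t\,\underline t}{4}\Big(\dfrac1{\overline t}+\dfrac1{\underline t}-1\Big)^2,&\text{otherwise,}\end{cases} \tag{6}$$

and the expressions agree on the boundaries between the cases.

*Proposition 1:* Every tapered battery that is realizable offline satisfies $c\le\Gamma(\overline t,\underline t)$. ▽

A matching construction is given in Section V. Together they yield the main result. All proofs are in the appendix.

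*Theorem 1:* For the loads of Section II and $c,\overline w,\underline w>0$, the following are equivalent.

1. A memoryless policy realizes some tapered battery with these ratings.
2. Some tapered battery with these ratings is realizable offline.
3. $c,\overline w,\underline w\le1$ and (2) holds.
4. $c,\overline w,\underline w\le1$ and (1) holds. ▽

The region is symmetric in all three ratings. Their largest common value is $3/4$, whereas the sufficient condition of [1] gives $(\sqrt5-1)/2\approx0.618$. At full volume, constant limits allow no charge–discharge cycle at all [1, Theorem 2]. For tapered batteries, (2) with $c=1$ reads $\overline w+\underline w\le1$, which gives the following.

*Corollary 1:* A tapered battery with the full volume $ab$ and times $t_c,t_d$ can be emulated if and only if $a/t_c+b/t_d\le1$. By the Cauchy–Schwarz inequality, the least possible cycle time $t_c+t_d$ is $(\sqrt a+\sqrt b)^2$. ▽

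*Remark 1 (Simpler tests do not suffice):* Let $\xi=\chi/(ab)$.

- Complete cycles reveal no trade-off. Switching all loads on for time $a$ and off for time $b$, periodically, is a valid schedule. It cycles the volume $ab$ at the maximal rates.
- The proof of (1) in [1] compares filling and emptying from a common level. If these take times $A$ and $B$, its test reads $(1-A/a)_+(1-B/b)_+\le1-c$. The battery with $c=1$, $\overline W=b/(1+4\xi_+)$ and $\underline W=a/(1+4(-\xi)_+)$ passes this test at every level. Yet it has $\overline w=\underline w=2/3$, so Corollary 1 excludes it.

## V. SCHEDULING AND OPTIMAL TAPERS

In our units the mixed slack of [1] is $x_\sigma+\eta(b-\sigma)$. Equalizing it as far as the bounds permit gives the allocations

$$y_\sigma(v)=\Big[\tfrac a2+\eta\big(\sigma-\tfrac T2\big)+v\Big]_{\underline x_\sigma}^{\overline x_\sigma},\qquad\text{where we take }\ \eta=\frac{t_c}{t_c+t_d}. \tag{7}$$

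The policy chooses the scalar $v$ to match the stored energy.

*Proposition 2:* Let $t_c,t_d>0$ and $0<C\le ab\,\Gamma(\overline t,\underline t)$. Then a memoryless policy realizes a tapered battery with volume $C$ and times $t_c,t_d$. ▽

On the boundary (2) there is no freedom in the choice of taper.

*Theorem 2:* Let $c,\overline w,\underline w\in(0,1]$ satisfy (2) with equality, and set $\rho=\underline w/\overline w$. Exactly one tapered battery with these ratings is realizable offline. Its limits are

$$\frac{\overline W(\chi)}b=\min\left\{1,\ \frac1\rho,\ \sqrt{\frac1\rho\Big(1-\frac{2|\chi|}{ab}\Big)}\right\},\qquad \frac{\underline W(\chi)}a=\rho\,\frac{\overline W(\chi)}b, \tag{8}$$

and it is realized by the allocations (7). ▽

In particular, an optimal taper is even in $\chi$. It restricts charging as much near empty as near full.

*Remark 2 (The ratio must be held fixed):* One might try to choose $\rho$ in (8) separately at each level. For $c=1$ and $0<\epsilon<1$, the choice $\rho=\max(\epsilon,1-2|\xi|)$ gives $\overline t=1+\epsilon$ and $\underline t=2+\ln(1/\epsilon)$. At each level, these limits agree with those of some realizable battery. However, Corollary 1 requires $\underline t\ge1+1/\epsilon$. Constraints that concern one level at a time therefore miss the true discharging time by an exponential margin.

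Now consider finitely many streams as in Section II. Class $j$ has parameters $a_j,b_j$ and a weight $m_j>0$, which is its arrival rate times its power limit. The mixture tracks $w$ if $w=\sum_jm_jw_j$ and class $j$ tracks $w_j$. A memoryless policy has $x^j_\sigma(t)=u^j_\sigma(\chi(t))$, where $\chi$ is the level of the emulated battery.

*Theorem 3:* Fix $t_c,t_d>0$ and let
$$C^*=\sum_j m_ja_jb_j\,\Gamma(t_c/a_j,\ t_d/b_j).$$
Among tapered batteries with these times, the largest volume realized by a memoryless policy is $C^*$. Every such battery that is realizable offline has volume at most $\frac43C^*$. ▽

The optimal memoryless policy applies (7) to all classes with common $\eta$ and $v$, so it needs only one broadcast signal.

## VI. NUMERICAL EXAMPLE

Take the fleet of [1, Section VI]. Ten vehicles arrive per hour, and each needs 60 kWh within 10 h at no more than 18 kW. In the fluid approximation, the individual maxima are 4 MWh, 1200 kW for charging and 600 kW for discharging.

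One battery in [1] has volume $11/3$ MWh and constant limits of 300 kW and 200 kW, so $c=11/12$ and $\rho=4/3$. With the same $c$ and $\rho$, equality in (2) holds at $\overline w=11/20$ and $\underline w=11/15$. With $\chi$ in MWh, (8) becomes
$$\overline W(\chi)=\min\big\{900,\ 600\sqrt{3(1-|\chi|/2)}\big\}\ \text{kW},\qquad\underline W=\tfrac23\overline W .$$

| Charge / discharge | Constant limits [1] | Optimal taper |
|---|---|---|
| Limits at the extreme levels | 300 / 200 kW | 300 / 200 kW |
| Limits when half full | 300 / 200 kW | 900 / 600 kW |
| Mean rates | 300 / 200 kW | 660 / 440 kW |
| Time to fill / empty | 12.2 / 18.3 h | 5.6 / 8.3 h |

The tapered battery accepts every signal of the original and cycles 2.2 times faster. By Theorem 1, no taper and no forecast can shorten one of its two times without lengthening the other or reducing the volume. By Corollary 1, the full 4 MWh can be offered with a shortest cycle of about 19.4 h.

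## VII. SUMMARY

For a uniform stream of identical loads, level-dependent limits extend the attainable ratings exactly to the outer bound of [1], with the rates read as mean rates. Memory and foresight add nothing to this region, and the optimal taper is unique.

We have characterized the attainable ratings and the extremal tapers, but not the set of all realizable tapers. For mixtures of classes, the exact trade-off for general policies remains open within the factor $4/3$ of Theorem 3. Finite and random arrivals are not treated.

## APPENDIX

We first prove two lemmas. The first bounds the energy that can be absorbed on a set of times, using a clock that stops on that set.

*Lemma 1:* Suppose some schedule tracks $w$. Let $S\subset[0,\infty)$ be a finite union of bounded intervals, and set $I(t)=|S\cap(-\infty,t]|$ and $D(t)=t-I(t)$. For every interval $K=[\delta_0,\delta_0+g]$ with $0\le g\le b$,
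$$\int_S\big(w(t)-g-\operatorname{dist}(D(t),K)\big)\,dt\le a(b-g).$$

*Proof:* Let $N(\tau)=I(\tau+T)-I(\tau)$. During $S$, load $\tau$ receives at most $\min(a,N(\tau))=N(\tau)-(N(\tau)-a)_+$. Since $\int N=T|S|$, tracking implies

$$\int_Sw\le b|S|-\int(N(\tau)-a)_+\,d\tau. \tag{9}$$

Let $J(\delta)=|\{t\in S:D(t)\le\delta\}|$. The function $D$ is continuous, nondecreasing and onto $\mathbb R$, so $\{t:D(t)\le\delta\}=(-\infty,\delta+J(\delta)]$. Thus, for real $i$ and $\delta$,
$$i\le J(\delta)\iff D(i+\delta)\le\delta\iff i\le I(i+\delta).$$
Applying this to $(i,\delta)$ and to $(i+a,\delta+b)$ gives
$$\{(i,\delta):J(\delta)<i\le J(\delta+b)-a\}=\{(i,\delta):I(i+\delta)<i\le I(i+\delta+T)-a\}.$$
We compute the area of both sides, substituting $\tau=i+\delta$ on the right, and obtain
$$\int(N-a)_+\,d\tau=\int\big(J(\delta+b)-J(\delta)-a\big)_+d\delta\ \ge\int_{\delta_0+g-b}^{\delta_0}\big(J(\delta+b)-J(\delta)\big)\,d\delta-a(b-g).$$
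A time $t\in S$ contributes to $J(\delta+b)-J(\delta)$ when $D(t)-b\le\delta<D(t)$. Within the last range of integration, these $\delta$ have measure at least $b-g-\operatorname{dist}(D(t),K)$. Substituting in (9) proves the lemma. ∎

Next, label the levels of a tapered battery by the normalized time to empty,
$$s=\frac1b\int_{-C/2}^{\chi}\frac{d\chi'}{\underline W(\chi')}\in[0,L],\qquad L=\underline t .$$
Define the following functions of $s$, which are continuous on $(0,L)$:
$$\alpha=\overline W/b,\qquad\beta=\underline W/a,\qquad r=\beta/\alpha,\qquad f(s,\gamma)=\beta(s)-\gamma\,r(s).$$
A full-rate discharge across $[s,s']$ takes time $b(s'-s)$. A full-rate charge across it takes time $a\int_s^{s'}r$ and absorbs energy $ab\int_s^{s'}\beta$. In particular,

$$\int_0^Lf(s,\gamma)\,ds=c-\gamma\overline t. \tag{10}$$

We will repeatedly use that $f$ is affine in $\gamma$. If the battery is realizable offline, then (4) gives $c\le1$ and $\alpha\le1$.

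*Lemma 2:* Suppose the battery is realizable offline. For $0<s_1\le s_2\le s_3<L$, $\gamma\in[0,1]$ and $d_1,d_3\ge0$,

$$d_1f\big(s_1,\gamma+\tfrac{d_1}2\big)+\gamma f(s_2,\gamma)+d_3f\big(s_3,\gamma+\tfrac{d_3}2\big)+\int_{s_1}^{s_3}f(s,\gamma)\,ds\le1-\gamma. \tag{11}$$

*Proof:* A *dip* of depth $\epsilon$ at $s$ is a full-rate discharge from $s$ to $s-\epsilon$, followed by a full-rate recharge to $s$. For large $n$, the following is a signal of the battery. After steering to level $s_1$:

1. make $n$ dips of depth $d_1/n$, then charge at full rate to $s_2$;
2. make $n$ dips of depth $\gamma/n$, then charge at full rate to $s_3$;
3. make $n$ dips of depth $d_3/n$, then rest.

Let $S$ be the set of charging times in these three steps. Let $K$ be the range of $D$ during the dips at $s_2$, so that $g=b\gamma$.

The clock $D$ is constant during each charge. Its distance from $K$ is $bd_1(1-i/n)$ during the $i$th recharge in step 1, and $bd_3i/n$ during the $i$th recharge in step 3. On the rest of $S$ the distance is zero. A charge across $[s,s']$ at distance $bd$ contributes $ab\int_s^{s'}f(\cdot,\gamma+d)$ to the left side of Lemma 1. Dividing by $ab$, we get
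$$n\!\int_{s_1-d_1/n}^{s_1}\!f\big(s,\gamma+\tfrac{n-1}{2n}d_1\big)ds+n\!\int_{s_2-\gamma/n}^{s_2}\!f(s,\gamma)\,ds+n\!\int_{s_3-d_3/n}^{s_3}\!f\big(s,\gamma+\tfrac{n+1}{2n}d_3\big)ds+\int_{s_1}^{s_3}\!f(s,\gamma)\,ds\le1-\gamma .$$
Letting $n\to\infty$ gives (11). ∎

We also use a symmetry. Replacing $p_\tau$ by $1-p_\tau$ on $[\tau,\tau+T]$ exchanges $a$ with $b$ and $w$ with $-w$. It preserves offline realizability when $(\overline W(\chi),\underline W(\chi))$ is replaced by $(\underline W(-\chi),\overline W(-\chi))$. This keeps $c$ and exchanges $\overline t$ with $\underline t$.

### A. Proof of Proposition 1

We must show that the product in (5) is at most $1-c$. By symmetry and continuity, it suffices to treat $\theta\in[\frac12,1)$. Set
$$h=(1-\theta)L,\qquad q=1-h,\qquad\gamma=(2\theta-1)q,\qquad k=2(1-\theta)q .$$
If $q<0$, the claim is just $c\le1$. So let $q\ge0$. Then $0<h\le L/2$, $0\le\gamma<1$, and

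$$\gamma+k=q,\qquad k+h=1-\gamma,\qquad\gamma+\tfrac k2=\theta q,\qquad\gamma=\tfrac qL(L-2h). \tag{12}$$

Take $0<s_1\le h$ and $L-h\le s_3<L$, and average (11) over $s_2\in[h,L-h]$. By the last identity in (12), the quantity

$$\begin{aligned}G_\theta(s_1,d_1,s_3,d_3)={}&1-\gamma-d_1f\big(s_1,\gamma+\tfrac{d_1}2\big)-d_3f\big(s_3,\gamma+\tfrac{d_3}2\big)\\&-\int_{s_1}^{s_3}f(s,\gamma)\,ds-\frac qL\int_h^{L-h}f(s,\gamma)\,ds\end{aligned} \tag{13}$$

is nonnegative. This includes $\theta=\frac12$, where $\gamma$ and the last term both vanish. For $0<z<h$, write
$$H_\theta(z)=G_\theta(z,\,k+z,\,L-z,\,k+z).$$

If $q=0$, the claim is again $c\le1$. For $q>0$ we prove the identity

$$\int_0^h\frac{k\,H_\theta(z)}{(k+z)^2}\,dz+\frac k{2(1-\gamma)}\int_h^{L-h}r(1-\alpha)\,ds=1-c-q(1-\theta\overline t). \tag{14}$$

Its left side is nonnegative, so together with $c\le1$ it implies the proposition.

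The weight $k/(k+z)^2$ has mass $s/(k+s)$ on $[0,s]$, and total mass $h/(1-\gamma)$. Hence the constant term $1-\gamma$ of $H_\theta$ contributes $h$ to the first integral. We collect the subtracted terms level by level.

A level $s\in(0,h)$ receives
$$\frac k{k+s}\,f\Big(s,\gamma+\frac{k+s}2\Big)+\frac s{k+s}\,f(s,\gamma)=f\big(s,\gamma+\tfrac k2\big)=f(s,\theta q).$$
In the same way, the level $L-s$ receives $f(L-s,\theta q)$. A level $s\in(h,L-h)$ receives
$$\frac h{1-\gamma}\Big(1+\frac qL\Big)f(s,\gamma)=\frac{1-\theta q}{1-\gamma}\,f(s,\gamma)=f(s,\theta q)-\frac k{2(1-\gamma)}\,f(s,1).$$
Since $f(s,1)=-r(1-\alpha)$, the left side of (14) equals $h-\int_0^Lf(s,\theta q)\,ds$. By (10), this is $1-q-c+\theta q\overline t$, which proves (14). ∎

### B. Proof of Proposition 2

The line inside the brackets in (7) lies strictly between $\underline x_\sigma$ and $\overline x_\sigma$ exactly when
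$$|\eta(\sigma-T/2)+v|<a/2\quad\text{and}\quad|(1-\eta)(\sigma-T/2)-v|<b/2 .$$
These conditions define intervals of lengths $a/\eta$ and $b/(1-\eta)$, whose centers are $|v|/(\eta(1-\eta))$ apart. Their overlap has length
$$\ell(v)=\min\Big\{\frac a\eta,\ \frac b{1-\eta},\ \frac{(V^*-|v|)_+}{\eta(1-\eta)}\Big\},\qquad V^*=\frac{(1-\eta)a+\eta b}2 .$$
Therefore
$$X(v):=\int_0^T\big(y_\sigma(v)-y_\sigma(0)\big)\,d\sigma=\int_0^v\ell,\qquad 2X(V^*)=ab.$$

*The battery.* Define $V$ by $2V=(1-\eta)t_c=\eta t_d$, and set $V_0=\min(V,V^*)$ and $\kappa=V_0/V\le1$. Take volume $2X(V_0)=2X(V)$ and limits
$$\overline W(X(v))=\kappa(1-\eta)\ell(v),\qquad\underline W(X(v))=\kappa\eta\,\ell(v)\qquad(|v|\le V_0).$$
Substituting $\chi=X(v)$ shows that the charging and discharging times are $t_c$ and $t_d$.

*Its volume.* We have $V^*=V(1/\overline t+1/\underline t)$, and $\ell$ is constant for $|v|\le V_1:=V|1/\overline t-1/\underline t|$. There are three cases.

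- If $V\ge V^*$, the volume is $ab$.
- If $V\le V_1$, it is $2V\ell(0)=\min(at_d,bt_c)$.
- Otherwise it is $ab-(V^*-V)^2/(\eta(1-\eta))$.

Since $V^2/(\eta(1-\eta))=t_ct_d/4$, the volume equals $ab\,\Gamma(\overline t,\underline t)$ in each case, by (6).

*The policy.* Given a signal, let $v(t)\in[-V_0,V_0]$ solve $X(v(t))=\chi(t)$, with $v(t)=0$ for $t<0$. The function $v$ is continuous. Wherever $|v|<V_0$, it is locally Lipschitz and $\dot v=\dot\chi/\ell(v)\in[-\eta,1-\eta]$. Any passage between two values contains a passage that stays strictly between them. Hence all difference quotients of $v$ lie in $[-\eta,1-\eta]$.

Give load $\tau$ the cumulative energy $y_{t-\tau}(v(t))$. As a function of $t$, this is the median of three nondecreasing 1-Lipschitz functions, so it is nondecreasing and 1-Lipschitz. It equals $0$ for $t\le\tau$ and $a$ for $t\ge\tau+T$. It therefore defines a schedule, which is memoryless and tracks $w$ by (3).

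*Smaller volumes.* Let $u$ be this policy and $0<\lambda<1$. The limits $\lambda\overline W(\chi/\lambda)$ and $\lambda\underline W(\chi/\lambda)$ give $\lambda$ times the volume with the same times. They are realized by $\lambda u_\sigma(\chi/\lambda)+(1-\lambda)[a\sigma/T]_0^a$. ∎

### C. Proof of Theorem 1

By Propositions 1 and 2, statements 1 and 2 are both equivalent to

$$c\le\Gamma(c/\overline w,\ c/\underline w). \tag{15}$$

Since $\Gamma\le\min(1,\overline t,\underline t)$, condition (15) implies $c,\overline w,\underline w\le1$. Assume these bounds, and consider the inequality

$$\overline w+\underline w-c>2\sqrt{\overline w\,\underline w\,(1-c)}. \tag{16}$$

Taking cosines shows that (2) fails exactly when $\sqrt{\overline w\,\underline w}-\sqrt{1-c}>\sqrt{(1-\overline w)(1-\underline w)}$. Squaring this, and using (6) for the third item, we find:

- (2) fails if and only if (16) holds and $\overline w\,\underline w>1-c$;
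- (1) fails if and only if (16) holds and $\overline w,\underline w\ge1-c$;
- (15) fails if and only if (16) holds and $|\overline w-\underline w|\le c$.

Each side condition implies the next. Conversely, squaring (16) gives
$$(\overline w-\underline w)^2+c^2-2c(\overline w+\underline w)+4c\,\overline w\,\underline w>0 .$$
If also $|\overline w-\underline w|\le c$, this yields $2\overline w\,\underline w>\overline w+\underline w-c$. By (16), it follows that $\overline w\,\underline w>1-c$. The three conditions therefore fail together. ∎

### D. Proof of Theorem 2

Consider any battery with the given ratings that is realizable offline. By symmetry, assume $\overline w\ge\underline w$. Then $\rho\le1$ and $\int_0^Lr=\overline t=\rho L$. Setting $d_1=d_3=0$ in (11) and letting $s_1\to0$, $s_3\to L$ gives

$$\gamma'f(s,\gamma')\le1-c+\gamma'(\overline t-1)\qquad(0<s<L,\ 0\le\gamma'\le1). \tag{17}$$

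First suppose $\overline w=1$. Then $\overline t=c$, so $\alpha\le1$ forces $\alpha\equiv1$. Equality in (2) gives $\rho=1-c$. Dividing (17) by $1-\gamma'$ and letting $\gamma'\uparrow1$ gives $r\le\rho$. Hence $r\equiv\rho$, which is (8) in this case.

Now suppose $\overline w<1$. The three arcsines are the angles of a triangle with sides $\sqrt c,\sqrt{\overline w},\sqrt{\underline w}$, and the angle opposite $\sqrt{\overline w}$ is acute. The law of cosines gives
$$\overline w+\underline w-c=2\sqrt{\overline w\,\underline w\,(1-c)},\qquad\overline w-\underline w<c .$$
Thus $\theta^*=(c+\overline w-\underline w)/(2c)\in[\frac12,1)$. At $\theta=\theta^*$, the parameter $q$ of Appendix A satisfies

$$q=\frac{\overline w+\underline w-c}{2\underline w}\in[0,1),\qquad1-\theta^*\overline t=\rho q,\qquad1-c=\rho q^2,\qquad\overline t-1=\rho(1-2q). \tag{18}$$

*Step 1: the averaged inequalities are tight.* By (18), the right side of (14) equals $\overline tL(\theta-\theta^*)^2$. For $\theta>\theta^*$ we have $k\ge2(1-\theta)L(\theta-\theta^*)>0$. Divide (14) by $k$ and let $\theta\downarrow\theta^*$, so that the right side tends to zero. Since $k+z\le1$, Fatou's lemma and continuity give
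$$H_{\theta^*}=0\ \text{ on }(0,h),\qquad\alpha=1\ \text{ on }(h,L-h).$$
Here and below, $h,q,\gamma,k$ take their values at $\theta^*$. The limit argument covers $c=1$, where $q=k=0$.

*Step 2: the charge limit.* For $0<z<h$, the nonnegative function $G_{\theta^*}$ vanishes at $(z,k+z,L-z,k+z)$. Since $k+z>0$, its derivatives in $d_1$ and $d_3$ vanish there. This gives $\alpha(z)=\alpha(L-z)=\gamma+k+z=q+z$. Hence
$$\alpha(s)=\min\{q+s,\ 1,\ q+L-s\}.$$

*Step 3: the ratio.* Fix $z\in(0,h)$. By Step 2, the function $s_1\mapsto G_{\theta^*}(s_1,k+s_1,L-z,k+z)$ on $(0,h)$ is a constant minus
$$F(s_1)=\tfrac12(k+s_1)^2\,r(s_1)+\int_{s_1}^h(k+s)\,r(s)\,ds .$$
It is nonnegative and vanishes at $s_1=z$, so $z$ maximizes $F$. As $z$ was arbitrary, $F$ is constant. Solving for $r$ shows that $r$ is differentiable on $(0,h)$, and then $0=F'=\frac12(k+s_1)^2r'$. So $r$ is constant on $(0,h]$. The same argument in $s_3$ shows that it is constant on $[L-h,L)$.

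For $s\in[h,L-h]$ we have $\alpha(s)=1$, and (17) and (18) give
$$r(s)(1-\gamma')\le\rho q^2/\gamma'+\rho(1-2q)\qquad(0<\gamma'\le1).$$
Letting $\gamma'\downarrow q$ yields $r(s)\le\rho$. Thus $r\le\rho$ throughout $(0,L)$. Since $\int_0^Lr=\rho L$, we conclude that $r\equiv\rho$.

*Step 4: return to energy levels.* For $s\le h$,
$$\frac\chi{ab}=-\frac c2+\int_0^s\rho\,(q+s')\,ds'=\frac{\rho\,\alpha(s)^2-1}2 .$$
The top end is symmetric, and $\alpha=1$ in between. This is (8).

In both cases $c=\Gamma(\overline t,\underline t)$ and $1/\overline t+1/\underline t\ge1$. The battery of Appendix B, with $\kappa=1$ and no rescaling, therefore has the given ratings. By uniqueness it is (8), so (7) realizes it. ∎

### E. Proof of Theorem 3

*Construction.* The numbers $\eta$ and $V$ in Appendix B depend only on $t_c$ and $t_d$. Apply (7) to every class with a common $v$. Repeat Appendix B with $\ell=\sum_jm_j\ell_j$, $X=\sum_jm_jX_j$ and $V^*=\max_jV_j^*$. The volume is $\sum_j2m_jX_j(V)=C^*$.

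*Memoryless converse.* Fix a class, omit its index, and fix $\theta\in[0,1]$. Suppose that full-rate charging and discharging between levels $\chi<\chi'$ take times $\Delta_c$ and $\Delta_d$. Following one load through each of these two moves gives, for all real $\sigma$,

$$u_{\sigma+\Delta_c}(\chi')\le u_\sigma(\chi)+\Delta_c,\qquad u_{\sigma-\Delta_d}(\chi')\le u_\sigma(\chi). \tag{19}$$

Join the ends of $[-C/2,C/2]$ to form a circle, with probability measures $\nu_c=d\chi/(t_c\overline W)$ and $\nu_d=d\chi/(t_d\underline W)$. The $\nu_d$-measure of an arc of $\nu_c$-measure $\theta$ is continuous in the starting point. Its mean is $\theta$ when the starting point has law $\nu_c$. So some arc has measure $\theta$ under both.

This arc cuts $[-C/2,C/2]$ into at most three intervals. Chain the first inequality of (19) over those inside the arc, and the second over the others. With $u^\pm=u(\pm C/2)$, $A=\theta t_c$ and $B=(1-\theta)t_d$, we obtain $u^+_{\sigma+A-B}\le u^-_\sigma+A$. Therefore
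$$\begin{aligned}ab-\int(u^+_\sigma-u^-_\sigma)\,d\sigma&=\int\Big[(\overline x-u^+)_{\sigma+A-B}+(u^--\underline x)_\sigma\Big]d\sigma\\&\ge\int\big(\overline x_{\sigma+A-B}-A-\underline x_\sigma\big)_+\,d\sigma\ \ge\ (a-A)_+(b-B)_+ .\end{aligned}$$
The first inequality also uses that both terms in the bracket are nonnegative. The second holds because the region $\underline x_\sigma<x<\overline x_{\sigma+A-B}-A$ contains the parallelogram $\{0<x<a-A,\ B<\sigma-x<b\}$.

Optimizing $\theta$ separately for each class gives
$$\int(u^{j,+}_\sigma-u^{j,-}_\sigma)\,d\sigma\le a_jb_j\,\Gamma(t_c/a_j,t_d/b_j).$$
By (3), the left sides, weighted by $m_j$, sum to $C$. Hence $C\le C^*$.

*Offline converse.* Consider a signal with $n$ consecutive complete cycles at full rate, and let $S$ be their charging times. Then $nC=\sum_jm_j\int_Sw_j$. Applying (4) to each charge gives $\int_Sw_j\le n\min(a_jb_j,b_jt_c)$. Applying it to the whole run and to the discharges gives $\int_Sw_j\le a_jb_j+na_jt_d$. Letting $n\to\infty$,
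$$C\le\sum_jm_ja_jb_j\,\zeta_j,\qquad\zeta_j=\min(1,\ t_c/a_j,\ t_d/b_j).$$
Since $\Gamma$ is nondecreasing in each argument,
$$\Gamma(t_c/a_j,t_d/b_j)\ge\Gamma(\zeta_j,\zeta_j)=\zeta_j-\zeta_j^2/4\ge\tfrac34\zeta_j.$$
Thus $C\le\frac43C^*$. ∎
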